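# Which Local Interactions Allow Exact Value Decomposition? Gross Substitutes and Task Generalisation in Homogeneous Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A world value function lets a cooperative team solve a whole family of goal-reaching tasks without further learning, but it is indexed by joint states. We ask when it can be replaced by per-agent tables and a mixer that knows nothing about the world. We consider a fixed number of homogeneous agents in deterministic, undiscounted worlds of size $N$, built from corridors, one-agent doors and finitely many local interaction rules with integer costs.

Our main result is a dichotomy. If every rule satisfies the gross substitutes condition, then optimal values that are within a constant of additive on a product set of joint states can be recovered exactly from $O(\log N)$ bits per agent. If any rule violates it, then for every $\varepsilon>0$ some fixed team size requires $N^{1-\varepsilon}$ bits per agent, even for values within 1 of additive.

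For substitute rules, near-additivity can be dropped if agents can wait at a fixed cost without interacting. Then $O(\log N)$ bits per agent state and joint goal give the optimal value of every joint state under every shared terminal reward. The same holds in bounded-degree warehouses where finished agents remain as obstacles. The hidden constants grow at least exponentially with team size.

## 1 Introduction

A fleet of warehouse robots faces many tasks in one building. Its destinations change, while the layout and the ways in which robots affect each other stay the same. Rosen et al. (2024) exploit this by extending world value functions (WVFs) (Nangue Tasse et al., 2020) to cooperative multi-agent reinforcement learning. They show that, under deterministic dynamics, one WVF yields an optimal policy for every choice of terminal rewards. This WVF has an entry for every joint state, and they identify scaling in the number of agents as a limitation.

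The usual response is value decomposition, in which each agent looks up a quantity attached to its own state and a mixer combines the results (Sunehag et al., 2018; Rashid et al., 2018). Optimal task generalisation needs this to be exact. Interactions are the obstacle, since two distant agents may later meet at any of a large number of places and times.

Chen & Peng (2025) characterise when the values of a fixed policy decompose additively. For deterministic agents that do not interact, the optimal team value is an optimal assignment of single-agent values (Terpin et al., 2024). Pezzetti et al. (2026) extend this principle to noisy and weakly coupled dynamics, with error terms. Interchangeable agents that only collide can be routed by network flows (Yu & LaValle, 2013), which requires planning on the whole map. Minimising their total completion time is NP-hard when the team size is part of the input and finished agents remain as obstacles (Ma, 2026). These results leave open which interactions permit an exact decomposition of optimal values.

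We answer this question for nearly additive values and every finite set of local rules. The boundary is the gross substitutes condition, with logarithmic table entries on one side and entries almost as large as the world on the other (Theorem 1). The same method gives zero-shot task generalisation from all joint states, both for substitute rules with waiting (Theorem 2) and for warehouses with blocking (Theorem 3).

Our tables are labelling schemes in the tradition of Kannan et al. (1992). The classical algebraic tool for disjoint paths (Lindström, 1973) does not cover our setting, because substitute rules include matroids that no matrix represents. We instead combine discrete convex duality (Murota, 2003) with the branching idea behind important separators (Marx, 2006; Chen et al., 2009; Iwata et al., 2016).

## 2 Background

A *rule* has finite sets $P$ of entries and $O$ of exits, together called *ports*, and a cost $c:\mathbb N^P\times\mathbb N^O\to\mathbb N\cup\{\infty\}$. The cost $c(x,y)$ is paid when $x$ counts the agents using each entry and $y$ counts those using each exit. We require $c(0,0)=0$, $c\ge1$ elsewhere, and $c(x,y)=\infty$ unless $|x|=|y|$.

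Two rules, each with one entry and one exit, are always available. A *corridor* has $c(m,m)=m$. A *door* has $c(1,1)=1$ and admits no larger group.

Let $\Gamma$ be a finite set of rules. A *world over $\Gamma$* consists of cells, goals and junctions. A junction is a corridor, a door or a rule in $\Gamma$, with its cost multiplied by a positive integer weight. Its entries are attached to cells, and its exits to cells or goals. The *size* $N\ge2$ is the least such bound on the weights and on the numbers of cells, goals and junctions.

At each timestep a centralised controller sends every active agent into an entry at its cell and out of an exit of the same junction. The team pays the sum of the junction costs, and infinite costs are forbidden. An agent that reaches a goal $g$ receives $\hat R(g)$ and terminates. A *task* is a function $\hat R$ from goals to real numbers, shared by all agents. Returns are undiscounted.

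For a joint state $\mathbf s=(s^1,\dots,s^n)$ of the active agents and a joint goal $\mathbf g=(g^1,\dots,g^n)$, let $C(\mathbf s,\mathbf g)$ be the least cost of reaching these goals in any order. On reachable joint goals, $-C$ is the background WVF of Rosen et al. (2024), maximised over assignments of agents to goals. By definition,

$$V^*_{\hat R}(\mathbf s)=\max_{\mathbf g}\Big\{\sum_i\hat R(g^i)-C(\mathbf s,\mathbf g)\Big\}.\tag{1}$$

If each goal may be used only once, the maximum is restricted accordingly.

We write $\chi_e$ for a unit vector and $\chi_X$ for the indicator of a set. A function $f:\mathbb Z^E\to\mathbb Z\cup\{\infty\}$ is *M-convex* if, whenever $f(\xi)$ and $f(\eta)$ are finite and $\xi(e)>\eta(e)$, there is an $e'$ with $\xi(e')<\eta(e')$ such that

$$f(\xi)+f(\eta)\ge f(\xi-\chi_e+\chi_{e'})+f(\eta+\chi_e-\chi_{e'}).\tag{2}$$

A rule is a *substitute rule* if $f(x,-y):=c(x,y)$, extended by $\infty$, is M-convex. This is the flow form of the gross substitutes condition of Kelso & Crawford (1982); see Fujishige & Yang (2003). Corridors and doors are substitute rules.

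## 3 Task Generalisation via Per-Agent Tables

### 3.1 Decomposing World Value Functions

We first make exact decomposition precise.

**Definition 1.** *A decomposition of $C(\cdot,\mathbf g)$ on $\mathcal S^1\times\dots\times\mathcal S^n$, of width $B$, consists of tables $H^i:\mathcal S^i\to\{0,1\}^B$ such that*

$$C(\mathbf s,\mathbf g)=\Psi\big(H^1(s^1),\dots,H^n(s^n)\big).$$

*The tables may depend on the world and on $\mathbf g$. The mixer $\Psi$ is fixed before the world is chosen.*

Some restriction on the mixer is necessary, since a mixer that knew the world could plan from the names of the cells. The weakly coupled case is the natural one to classify: an additive model is almost right, and the question is whether its error can be repaired.

**Definition 2.** *An $L$-additive instance is a world, a joint goal $\mathbf g$ and sets of cells $\mathcal S^1,\dots,\mathcal S^n$, for which there are integer functions $\alpha^i$ satisfying $0\le C(\mathbf s,\mathbf g)-\sum_i\alpha^i(s^i)\le L$ throughout $\prod_i\mathcal S^i$.*

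**Theorem 1.** *Let $\Gamma$ be any finite set of rules.*

*(i) If all are substitute rules, then for all $n$ and $L$, every $L$-additive instance over $\Gamma$ has a decomposition of width $O(\log N)$. The constant depends only on $\Gamma$, $n$ and $L$.*

*(ii) Otherwise, for every $\varepsilon>0$ there is an $n$ with the following property. For every mixer, there are arbitrarily large 1-additive instances over $\Gamma$, with $n$ agents and one goal, that have no decomposition of width at most $N^{1-\varepsilon}$. This holds even if the mixer receives $N^{1-\varepsilon}$ further bits about the world. It also holds if the mixer must output an optimal joint action instead of the value.*

All proofs are in the appendix. A whole world can be described in $O(N\log N)$ bits, so the exponent in (ii) cannot be raised above 1.

The tables in (i) list *certificates*. Each places tolls on boundedly many junctions at particular times and records their effect on one agent. The mixer chooses one certificate per agent and refunds the tolls, refunding a shared junction only once. Every choice gives a lower bound on the team's cost. The main work is to show that a bounded list, prepared without knowing the other agents' current states, always contains an exact choice.

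### 3.2 Task Generalisation

Competition for goals can put $C$ arbitrarily far from additive. We can handle this if agents are able to step aside. A world has *waiting cost $w$* if every cell has a corridor of weight $w$ to itself.

**Theorem 2.** *Fix $n$, $w$ and a finite set $\Gamma$ of substitute rules. In every world over $\Gamma$ with waiting cost $w$, and for every joint goal $\mathbf g$, the function $C(\cdot,\mathbf g)$ has a decomposition of width $O(\log N)$ on all joint states. All agents use the same table. It can be computed in time $O(N^\kappa)$ for an absolute constant $\kappa$, and the mixer runs in time polylogarithmic in $N$. The hidden constants depend only on $\Gamma$, $n$ and $w$.*

With $k$ goals, we store these tables for all joint goals of at most $n$ agents. This takes $O(k^nN\log N)$ bits, in place of a WVF with up to $k^nN^n$ state values. Equation (1) then gives the optimal value of any new task, reading only the entries at the agents' current cells. One-step lookahead gives $Q^*$ and an optimal policy.

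### 3.3 Termination and Symmetry

#### 3.3.1 Agent Level Termination

In a physical warehouse, waiting and finished agents both take up space. Define a *warehouse* to be an undirected graph on $N$ cells, some of which are goals. Each active agent pays 1 per step to move to a neighbour, stay, or terminate on a goal. Agents may not share a cell or swap along an edge, and a terminated agent blocks its cell forever. This is the kind of domain studied by Rosen et al. (2024), with staying and terminating treated as separate actions.

**Theorem 3.** *Fix $n$ and a degree bound. For every warehouse obeying that bound, every set of already blocked cells and every joint goal $\mathbf g$ of distinct unblocked goals, $C(\cdot,\mathbf g)$ has a decomposition of width $O(\log N)$ that is exact on all legal joint states.*

#### 3.3.2 Homogeneity

Rosen et al. (2024) allow terminal rewards to differ between agents, and use homogeneity to identify permuted joint goals. For decomposition, shared terminal rewards are essential.

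**Proposition 1.** *If terminal rewards may depend on the agent, decomposing the optimal value can require width $\Omega(\sqrt N)$. This holds with two agents, two goals, waiting cost 1, and only corridors and doors.*

### 3.4 Learning the Values

The dichotomy also has a statistical form that assumes no architecture. Suppose that each agent has at most $q$ possible start cells, and a learner sees random joint states labelled with their optimal costs.

In case (i), the instances of size at most $N$ give only $2^{O(q\log N)}$ functions. Hence $O(q\log N)$ examples suffice for any fixed error probability and confidence. In case (ii), for any fixed $r$ and a suitable fixed team size, the proof shatters $q^r$ joint states with $N=O(q^{r+1})$. Every learner then needs $\Omega(q^r)$ examples in the worst case. Both deductions use the standard bounds of Blumer et al. (1989).

## 4 Examples

*Congestion.* A rule with one entry and one exit is a substitute rule exactly when $c(m,m)$ is convex in $m$. Capacity limits and increasing marginal delays therefore fall under Theorem 1(i). Any economy of scale, such as two robots sharing a load, falls under (ii).

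*Crossings.* Consider two crossing lanes that admit one agent at a time, at cost 1. If an agent may turn into the other lane at the same cost, (2) holds. If turning is forbidden, (2) fails for the two straight moves. This single change takes the worst-case width from $O(\log N)$ to $N^{1-\varepsilon}$.

*Shared access.* Let a junction have one exit and admit, at unit cost per agent, exactly the independent sets of a matroid on its entries. This is a substitute rule for every matroid, including the non-representable Vámos matroid.

## 5 Conclusion

For homogeneous teams of fixed size in deterministic worlds, gross substitutes is exactly the local condition under which nearly additive optimal values always have short exact decompositions. Together with waiting, it gives optimal task generalisation from per-agent tables at every joint state.

The results concern representation and do not give a practical algorithm. Theorem 2 uses up to $2^{O(n^3\log n)}$ certificates per entry, and action selection remains centralised. The worlds built for Theorem 1(ii) have no waiting, so we do not show that substitutes are necessary for Theorem 2. We also leave open the width needed for substitute rules with neither waiting nor near-additivity.

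## A Appendix

### A.1 Proofs & Supporting Lemmas

We use the following published facts. Theorem numbers refer to Murota (2003). The functions $f$ have finite nonempty domains, and $\vee,\wedge$ denote coordinatewise maximum and minimum.

- **(F1)** M-convexity is preserved by translation, reflection $\xi\mapsto-\xi$, adding a linear function, restriction to a box, and aggregation (Theorem 6.13). Aggregation minimises over a group of coordinates with a prescribed sum. Direct sums preserve (2) as well.
- **(F2)** A point $\xi$ in the domain minimises an M-convex function if and only if no $\xi+\chi_e-\chi_{e'}$ has a smaller value (Theorem 6.26).
- **(F3)** An integer-valued M-convex $f$ is the integer conjugate of its conjugate $f^\bullet(p)=\max_\xi\{\langle p,\xi\rangle-f(\xi)\}$. Moreover, $f^\bullet$ is submodular: $f^\bullet(p\vee p')+f^\bullet(p\wedge p')\le f^\bullet(p)+f^\bullet(p')$ (Theorem 8.12).
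- **(F4)** Let a submodular function on $\mathbb Z^U$ be invariant under adding a constant to all coordinates. If $p$ is not a minimiser, some $p+\chi_X$ has a smaller value (Theorem 7.14).
- **(F5)** A function on sets of one size is M-convex if and only if, after adding any real linear function, its minimisers are the bases of a matroid (Theorem 6.30). Sets of one size are the bases of a matroid if and only if every edge of the convex hull of their indicators is parallel to some $\chi_e-\chi_{e'}$ (Gelfand et al., 1987).

#### A.1.1 Certificates

A *network* has a finite node set $U$ and finitely many *elements*. Element $j$ has at most $\Delta$ ports, each attached to a node. It has an integer-valued M-convex cost $f_j$ on port vectors, with finite domain and $f_j(0)=0$. By (2), vectors in the domain have coordinate sum zero. Positive coordinates take units from a node and negative coordinates deliver them.

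A flow from sources $\mathbf s\in U^n$ to sinks $\mathbf z\in U^n$ chooses a vector $\xi_j$ for each element. At every node, the attached coordinates must sum to the number of sources minus the number of sinks there. Let $F(\mathbf s,\mathbf z)$ be the minimum of $\sum_jf_j(\xi_j)$ over flows.

A world with substitute rules has a *time-expanded network* of horizon $T$. Its nodes are the goals and the pairs $(v,t)$ for cells $v$ and $0\le t\le T$. For each $t<T$, every junction gives an element leading from time $t$ to time $t+1$ or to goals, restricted to at most $n$ agents per port. We identify a start cell $v$ with $(v,0)$. Flows correspond to trajectories, so $F=C$ whenever an optimal trajectory lasts at most $T$ steps.

For prices $p\in\mathbb Z^U$, give each port the price of its node and define

$$\pi_j(p)=\max_\xi\{\langle p,\xi\rangle-f_j(\xi)\},\qquad\Phi=\sum_j\pi_j,\qquad D(p)=\sum_ip(s^i)-\sum_ip(z^i)-\Phi(p).$$

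Each $\pi_j$ is a nonnegative integer-valued function. It is submodular by (F3) and invariant under adding constants. Consequently,

$$\pi_j(b)=0\quad\Longrightarrow\quad\pi_j(p\vee b)\le\pi_j(p)\ \text{ and }\ \pi_j(p\wedge b)\le\pi_j(p).\tag{3}$$

Call $p$ *neutral* if $\Phi(p)=0$. By (F2), $\pi_j(p)=0$ exactly when no move of a single unit through $j$ has a price drop exceeding its cost.

Aggregating the direct sum of the $f_j$ at the nodes gives an M-convex function with conjugate $\Phi$. Thus (F3) gives

$$F(\mathbf s,\mathbf z)=\sup_pD(p),\tag{4}$$

including when $F=\infty$.

Now fix $n$, $L$ and the sinks $\mathbf z$. Suppose that every possible source $s$ comes with vectors $b_s\le\beta_s$ in $\mathbb Z^U$, where $b_s$ is neutral and $b_s(s)=0$. Define the box

$$\mathcal B_s=\{a\in\mathbb Z^U:\ b_s\wedge(\beta_s-L)\le a\le b_s,\ a(s)=0\}.$$

Each coordinate has at most $L+1$ possible values.

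Let $Z(a)=\{j:\pi_j(a)>0\}$. The *certificate* of $a$ records its values at the sinks. For each $j\in Z(a)$, it also records the name of $j$, the function $f_j$ and the values of $a$ at the ports of $j$. For $a_i\in\mathcal B_{s^i}$ and $\theta\in\mathbb Z^n$, the following *score* can be computed from $\theta$ and the certificates:

$$\sum_i\theta_i-\sum_l\max_i\big(\theta_i+a_i(z^l)\big)-\sum_{j\in\bigcup_iZ(a_i)}\pi_j\Big(\bigvee_{i:\,j\in Z(a_i)}(\theta_i+a_i)\Big).\tag{5}$$

**Lemma 1.** *There are lists $\mathcal C_s\subseteq\mathcal B_s$, each with at most $(L+1)^n(nL\Delta+1)^{nL}$ vectors, all satisfying $\Phi(a)\le nL$, with the following property. Let $W(\mathbf s)$ be the supremum of (5) over $a_i\in\mathcal C_{s^i}$ and $\theta\in\mathbb Z^n$. If $p^0$ is neutral and $p^0-p^0(s^i)\ge\beta_{s^i}$ for every $i$, then*

$$\min\{F(\mathbf s,\mathbf z),\,D(p^0)+L\}\le W(\mathbf s)\le F(\mathbf s,\mathbf z).$$

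*The list $\mathcal C_s$ depends on the costs only through the restrictions of the $\pi_j$ to $\mathcal B_s$.*

*Proof.* Put $K=nL$.

*Step 1: constructing the lists.* For $a,a'\in\mathcal B_s$, write $a\preceq a'$ if $a\le a'$ and they agree at the sinks. Call $u$ *closed* if $\Phi(a)>\Phi(u)$ whenever $u\preceq a$ and $a\ne u$. Let $\mathrm{cl}(a)$ be the greatest minimiser of $\Phi$ on $\{a':a\preceq a'\}$. It exists by submodularity, and it is closed.

If $u$ is closed and $a\preceq u$, then $\mathrm{cl}(a)\preceq u$. Indeed, $\Phi(\mathrm{cl}(a)\wedge u)\ge\Phi(\mathrm{cl}(a))$ by minimality. Submodularity gives $\Phi(\mathrm{cl}(a)\vee u)\le\Phi(u)$, so $\mathrm{cl}(a)\vee u=u$.

For each choice of values at the sinks, grow a tree. Its root is the closure of the least vector of $\mathcal B_s$ with those values. The children of $a$ are the vectors $\mathrm{cl}(a+\chi_v)$, where $v$ is a non-sink node attached to an element of $Z(a)$ and $a+\chi_v\in\mathcal B_s$. Discard every vector with $\Phi>K$, and let $\mathcal C_s$ consist of the rest.

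Each retained vector has $|Z(a)|\le K$, and hence at most $K\Delta$ children. Since it is closed, each child has a strictly larger value of $\Phi$. The depth is therefore at most $K$, which gives the size bound.

The lists have the following property.

$(*)$ *For every closed $u$ with $\Phi(u)\le K$, some $a\in\mathcal C_s$ satisfies $a\preceq u$ and agrees with $u$ at every port of every element of $Z(a)$.*

To find it, start at the root with the sink values of $u$. Whenever $a(v)<u(v)$ at such a port, pass to $\mathrm{cl}(a+\chi_v)$. Every vector visited lies below $u$. It also has $\Phi\le\Phi(u)$, because $u$ is a candidate in the minimisation defining it. The walk thus stays in the tree and ends at the required vector.

*Step 2: every score is at most $F$.* Given $a_i$ and $\theta$, put $p=\bigvee_i(\theta_i+a_i)$. Then $p(s^i)\ge\theta_i$, and the second term of (5) subtracts exactly the sink prices. By (3), $\pi_j(p)$ is at most the term charged for $j$ in (5), and it is zero if $j$ lies in no $Z(a_i)$. The score is therefore at most $D(p)\le F$.

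*Step 3: choosing prices for the team.* Starting at $p^0$, apply (F4) to $-D$ up to $L$ times. Each step increases $D$ by at least one, and we stop early only at a maximiser. By (4), the maximum of $D$ on the box $[p^0,p^0+L]$ is at least $\min\{F,D(p^0)+L\}$.

Let $p$ be coordinatewise maximal among the maximisers on this box. Since $D(p)\ge D(p^0)$,

$$\Phi(p)\le\sum_i(p-p^0)(s^i)-\sum_i(p-p^0)(z^i)\le K.$$

*Step 4: each agent sees a closed vector.* Put $\theta_i=p(s^i)$ and $u_i=(p-\theta_i)\wedge b_{s^i}$. The hypothesis on $p^0$ gives

$$p-\theta_i\ge\beta_{s^i}-L,\qquad\theta_i+b_{s^i}\le p^0+L.\tag{6}$$

The first inequality shows that $u_i\in\mathcal B_{s^i}$. By (3), $\Phi(u_i)\le\Phi(p)\le K$.

To see that $u_i$ is closed, suppose that $u_i\preceq a$ and $\Phi(a)\le\Phi(u_i)$. Since $u_i\le a\le b_{s^i}$, we have $(\theta_i+a)\wedge p=\theta_i+u_i$. By submodularity, $p'=(\theta_i+a)\vee p$ satisfies $\Phi(p')\le\Phi(p)$. Also, $p'\ge p$ with equality at the sinks, so $D(p')\ge D(p)$. By (6), $p'$ lies in $[p^0,p^0+L]$. Maximality forces $p'=p$, and hence $a=u_i$.

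*Step 5: recovering the value.* Choose $a_i\preceq u_i$ by $(*)$. At every sink, $\theta_i+a_i\le p$. At the ports of an element $j$ appearing in (5),

$$\bigvee_{i:\,j\in Z(a_i)}(\theta_i+a_i)=p\wedge\bigvee_{i:\,j\in Z(a_i)}(\theta_i+b_{s^i}).$$

The last join is neutral by (3). Applying (3) again, the charge for $j$ is at most $\pi_j(p)$. The score is therefore at least $D(p)$, and Step 3 completes the proof. □

#### A.1.2 The Dichotomy

**Theorem 1(i).** *For substitute rules and fixed $n$ and $L$, every $L$-additive instance has a decomposition of width $O(\log N)$.*

*Proof.* Use the time-expanded network with $T=(2N)^n$. This suffices because an optimal trajectory repeats no joint state. All finite optimal costs are $N^{O(1)}$. After subtracting constants from the $\alpha^i$, we may assume that they are also bounded by $N^{O(1)}$ and that $C-\sum_i\alpha^i$ ranges over an interval of length $L$.

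Add a node $\sigma^i$ for each agent. Join it to every $s\in\mathcal S^i$ by an element carrying up to two units at cost $-\alpha^i(s)$ each. Let $\xi^*$ be an optimal flow from $(\sigma^1,\dots,\sigma^n)$ to $\mathbf g$. It sends the unit at $\sigma^i$ to some $z^i\in\mathcal S^i$, and its restriction to the original network costs $C(\mathbf z,\mathbf g)$.

By (4), there are prices $p^*$ for which every $\xi_j^*$ attains $\pi_j(p^*)$. By (F2), this condition on $p^*$ is a system of difference constraints with right-hand sides bounded by $N^{O(1)}$. Taking its shortest-path solution, we may assume that $p^*$ has entries bounded by $N^{O(1)}$.

None of the added elements is saturated. Hence $p^*(s)-\alpha^i(s)\ge p^*(\sigma^i)$ for $s\in\mathcal S^i$, with equality at $z^i$, whose element carries one unit. This gives

$$p^*(s)-p^*(z^i)\ge\alpha^i(s)-\alpha^i(z^i).\tag{7}$$

Remove the added nodes and elements, and give the original elements the residual costs

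$$\tilde f_j(\eta)=f_j(\xi_j^*+\eta)-f_j(\xi_j^*)-\langle p^*,\eta\rangle.$$

These are M-convex and nonnegative, and they vanish at zero. Subtracting $\xi^*$ maps flows from $\mathbf s$ to $\mathbf g$ bijectively to residual flows from $\mathbf s$ to $\mathbf z$. The residual optimum is therefore

$$\tilde F(\mathbf s,\mathbf z)=C(\mathbf s,\mathbf g)-C(\mathbf z,\mathbf g)-\sum_i\big(p^*(s^i)-p^*(z^i)\big).\tag{8}$$

By (7) and $L$-additivity, this is at most $L$.

Apply Lemma 1 to the residual network with $p^0=b_s=\beta_s=0$. It gives $W=\tilde F$. Let $H^i(s)$ store the certificates of $\mathcal C_s$, the number $p^*(s)-p^*(z^i)$ and the constant $C(\mathbf z,\mathbf g)$. These comprise boundedly many $O(\log N)$-bit numbers and names. The mixer computes $W$ and solves (8) for $C(\mathbf s,\mathbf g)$. □

**Theorem 1(ii).** *If $\Gamma$ contains a non-substitute rule, then for every $\varepsilon>0$ and a suitable fixed team size, 1-additive instances require width greater than $N^{1-\varepsilon}$.*

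*Proof.* We use the rule to test whether a cell is occupied without losing that information.

*Step 1: isolating two configurations.* Let $(P,O,c)$ violate (2). Choose $\rho$ such that the violation uses at most $\rho$ agents per port. Let $\hat P$ and $\hat O$ contain $\rho$ copies of each entry and exit, and put $m=|\hat P|$.

For an $m$-element set $X\subseteq\hat P\sqcup\hat O$, let $\omega(X)=c(x,y)$, where $x$ counts the copies in $\hat P\setminus X$ and $y$ counts those in $X\cap\hat O$. Aggregating copies recovers the restricted rule, up to translation and reflection. By (F1), $\omega$ is not M-convex.

By (F5), we can add a linear function so that the convex hull of the minimisers has an edge $\{X_0,X_1\}$ with $|X_1\setminus X_0|\ge2$. A further small linear perturbation makes these the only minimisers. This condition consists of rational linear equations and inequalities, so the linear function can be chosen rational.

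Clearing denominators gives an integer $\mu>0$ and an integer vector $\lambda$ such that $\mu\omega(X)+\lambda(X)$ is minimised exactly at $X_0$ and $X_1$. Fix $e_0\in X_0\setminus X_1$ and distinct $e_1,e_2\in X_1\setminus X_0$.

*Step 2: a copying block.* We build a layered world in which every agent advances one layer per step. A *track* has one cell in each layer, joined by corridors unless stated otherwise. One track, the *pool*, holds helper agents. Another is the *flag* track.

In a step containing only corridors and doors, we may use arbitrary integer costs per agent. Adding a common constant makes these costs positive and changes every trajectory's cost equally. Unspecified costs in such steps are zero.

For a track $u$, the block $\mathrm{COPY}(u)$ has five steps.

1. For each $e\in\hat P$, a door of cost $-J$ leads from the pool to a new cell. Agents may also remain in the pool.
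2. From the cell for $e$, one corridor leads to a private bypass. Another leads to a cell attached to the entry that $e$ copies.
3. The rule acts, with weight $\mu$. All other tracks and bypasses advance by corridors of weight 1.
4. For each $e\in\hat P\sqcup\hat O$, a door leads to a cell $[e]$. If $e\in\hat P$, it starts at the bypass of $e$ and costs $\lambda(e)$. If $e\in\hat O$, it starts at the cell attached to the exit that $e$ copies and costs $\lambda(e)+1$. Track $u$ also feeds into $[e_0]$.
5. The only way out of $[e_0]$ is a door of cost $-1$ to the pool. Corridors lead from $[e_1]$ to the continuation of $u$, from $[e_2]$ to the flag track, and from all other $[e]$ to the pool.

Let $X$ be the set of doors used in step 4. If all $m$ doors of step 1 are used, the first four steps cost

$$-Jm+n+\mu\omega(X)+\lambda(X).$$

Otherwise they cost at least $-J(m-1)+n-\|\lambda\|_1$. For a sufficiently large constant $J$, the minimum is attained only when $X\in\{X_0,X_1\}$. Step 5 attains its minimum only when exactly one agent reaches $[e_0]$.

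Call a traversal *faithful* if it attains both minima. Every other traversal costs at least one more, whatever happened earlier.

Suppose that the pool holds at least $m$ agents and $u$ holds at most one. A faithful traversal then exists. If $u$ is empty, it must use $X_0$, which leaves $u$ empty and adds no flag. If $u$ is occupied, it must use $X_1$, which leaves $u$ occupied and transfers one agent, on balance, from the pool to the flag track.

*Step 3: encoding an arbitrary function.* Fix $r$ and let $A:[q]^r\to\{0,1\}$. Create tracks $(i,b)$ for $i\in[r]$ and $b\in[q]$, together with a *claim* track and a *side* track. Agent $i\le r$ starts on a track $(i,a_i)$ of our choice. There are $m+r$ helpers starting in the pool and one further agent, so $n=m+2r+1$.

For every $\mathbf b\in[q]^r$ in turn, apply COPY to $(1,b_1),\dots,(r,b_r)$ and to the claim track. Then empty the flag track into the pool through $r$ free doors and one corridor of cost $A(\mathbf b)$. Under faithful play, the pool has at least $m$ agents before every COPY. The least cost of emptying is $A(\mathbf b)$ if $\mathbf b=\mathbf a$ and the claim track is occupied, and zero otherwise.

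Lead all tracks to the goal and double all weights. Finally, prepend a step in which the further agent chooses the claim track at cost 0 or the side track at cost 1.

Let $K_0$ be the sum of the minimum costs of all blocks and steps. It is independent of $A$ and $\mathbf a$. Choosing the side track costs $K_0+1$ at best. Choosing the claim track costs $K_0+2A(\mathbf a)$ at best under faithful play, and at least $K_0+2$ otherwise. Thus

$$C=K_0+A(\mathbf a),$$

and the further agent's optimal first move also determines $A(\mathbf a)$. The instance is 1-additive.

*Step 4: counting.* There are $\Theta(q^r)$ layers of size $\Theta(q)$ and the weights are bounded, so $N=\Theta(q^{r+1})$. At most $rq+n$ table entries are used. Suppose that each has $B$ bits and that the mixer receives $B$ further bits. Together these determine $A$, of which there are $2^{q^r}$ choices. Hence $(rq+n+1)B\ge q^r$, so

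$$B=\Omega\big(N^{1-2/(r+1)}\big).$$

Choose $r$ with $2/(r+1)<\varepsilon$. □

#### A.1.3 Task Generalisation

A *move* is a finite-cost passage of one agent, alone, through a junction. Let $d$ be the resulting shortest-path distance, and let

$$C^0(\mathbf s,\mathbf g)=\min_\sigma\sum_id(s^i,g^{\sigma(i)}),$$

where $\sigma$ ranges over permutations. The next lemma combines the staggered schedules of Yu & LaValle (2012) with the no-shortcut argument from the theory of submodular flows.

**Lemma 2.** *Suppose that the rules are substitutes and the waiting cost is $w$. If $C^0=\infty$, then $C=\infty$. Otherwise $C\le C^0+w\binom n2$.*

*Proof.* Applying (2) repeatedly with $\eta=0$ splits every finite-cost use of a junction into moves. This proves the first statement.

Suppose that $C^0$ is finite. Duality for uncapacitated minimum-cost flow gives integer prices $p^0$ on cells and goals such that no move has a price drop exceeding its cost, and

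$$\sum_ip^0(s^i)-\sum_ip^0(g^i)=C^0.$$

Call a move *tight* if its price drop equals its cost. Among systems of tight paths from $\mathbf s$ to $\mathbf g$, choose one with the fewest moves. A second application of duality gives an integer height $h$. It drops by at most one on every tight move, and by exactly one along the chosen paths.

Choose delays $\delta_i\in\{0,\dots,i-1\}$ successively, so that the numbers $h(s^i)+\delta_i$ are distinct. Agent $i$ waits for $\delta_i$ steps and then follows its path. At every time, the moving agents have distinct heights. Waiting costs at most $w\binom n2$, so it remains to show that moving together costs nothing extra.

At a junction, the reduced cost $\bar f=f-\langle p^0,\cdot\rangle$ is nonnegative by (F2). List its simultaneous moves as $(e_1,o_1),(e_2,o_2),\dots$ in decreasing order of height. Suppose inductively that $\xi=\sum_{i<l}(\chi_{e_i}-\chi_{o_i})$ has reduced cost zero.

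Apply (2) to $\chi_{e_l}-\chi_{o_l}$ and $\xi$ at the coordinate $e_l$. Both resulting vectors have reduced cost zero, and the partner coordinate is $o_l$ or some $e_i$ with $i<l$. The latter would make $(e_i,o_l)$ a tight move with a height drop of at least two. The partner is therefore $o_l$, so $\xi+\chi_{e_l}-\chi_{o_l}$ has reduced cost zero. This completes the induction. □

**Theorem 2.** *For substitute rules and fixed team size and waiting cost, $C(\cdot,\mathbf g)$ has a decomposition of width $O(\log N)$ on all joint states, with the time bounds of Subsection 3.2.*

*Proof.* Put $L=w\binom n2$. Moves cost $O(N)$, so Lemma 2 bounds every finite $C$ by $O(N^2)$. Each timestep costs at least one, so a horizon $T=O(N^2)$ suffices.

The prices $p^0$ in Lemma 2 can be chosen as the shortest-path solution of a system of difference constraints. Their range is then at most some $M=O(N^2)$ independent of $\mathbf s$. Extend them to be constant in time. They are neutral and satisfy $D(p^0)=C^0$.

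For each cell $s$, let

$$b_s=\beta_s=-\min\{d(s,\cdot),M\},$$

again constant in time. This vector is neutral by the triangle inequality, and $p^0-p^0(s)\ge\beta_s$. Lemmas 1 and 2, with sinks $\mathbf g$, give $W=C$ whenever $C^0$ is finite.

Store at $s$ the certificates of $\mathcal C_s$ and the distances $d(s,g^l)$. This takes $O(\log N)$ bits. The mixer uses the distances to detect $C^0=\infty$, and otherwise returns $W$.

Each list needs a bounded number of closures. A closure minimises a submodular function over a product of $O(NT)$ chains of length at most $L+1$. Encoding each coordinate by its threshold indicators makes this a minimisation over a ring family, which takes polynomial time (Schrijver, 2000).

Finally, for fixed certificates, (5) is a piecewise linear function of $n$ integer variables with boundedly many pieces. Maximising each piece by the algorithm of Lenstra (1983) takes time polynomial in $\log N$. □

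#### A.1.4 Termination and Symmetry

**Theorem 3.** *For fixed team size and degree bound, warehouse costs have decompositions of width $O(\log N)$.*

*Proof.* Delete the blocked cells. Components can be treated separately, provided that each entry names its component and the number of assigned goals in it. We may therefore assume that the graph is connected.

Let $d$ be the graph distance, let $C^0$ be $n$ plus the minimum total distance of an assignment, and put $L=\binom n2$. Flow duality gives an integer function $h$ that changes by at most one across an edge and drops by one along the paths of an optimal assignment.

*Step 1: $C\le C^0+L$.* This follows the schedule of Yu & LaValle (2012). The assignment's paths form an acyclic directed multigraph. At each cell, out-degree minus in-degree equals the number of starts minus the number of assigned goals.

Order the agents by nondecreasing $h(s^i)$. In this order, let each agent follow and delete arcs until none leaves its cell. The degree identity shows that it stops on an unfilled assigned goal, which is now isolated and is not the start of a later agent. Removing its start and goal preserves the identity.

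Now let agent $i$ wait $i-1$ steps, follow this path and terminate. For $i<j$, agent $i$ has strictly smaller height than agent $j$ from its first move until it arrives. Agent $j$ never visits its final cell. There are no swaps, since every move descends. The schedule is thus legal and costs $C^0+L$.

Consequently, in an optimal trajectory, the agent $i$ that finishes on $g$ takes its terminating action at a time $\tau_g\in d(s^i,g)+\{0,\dots,L\}$.

*Step 2: fixing the termination times.* For a vector $\tau$ of such times, form a network with nodes $(v,t)$ for $0\le t\le T=N+L+1$, and a sink $g^*$ for each assigned goal. For $t<T$, an element at $(v,t)$ carries at most one agent, at cost 1. Its exits lead to $(v',t+1)$, where $v'$ is $v$ or a neighbour, and also to $g^*$ if $v$ is an assigned goal $g$.

At $(g,t)$, the exit to $g^*$ is closed for $t<\tau_g$ and is the only open exit for $t=\tau_g$. All exits are closed for $t>\tau_g$. All these elements are M-convex.

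Let $F_\tau$ be the optimal flow cost. A swap in a flow can be replaced by two stays at the same cost, so $C=\min_\tau F_\tau$.

Put $M=T+N+L+1$ and define

$$\beta_s(v,t)=-d(s,v),\qquad b_s(v,t)=\begin{cases}-t&\text{if }t\ge d(s,v),\\-M&\text{otherwise,}\end{cases}$$

with $b_s(g^*)=\beta_s(g^*)=-d(s,g)-1$. Let $p^0(v,t)=h(v)$ and $p^0(g^*)=h(g)-1$.

Both $b_s$ and $p^0$ drop by at most one along every exit, so they are neutral for every $\tau$. Also, $b_s\le\beta_s\le p^0-p^0(s)$ and $D(p^0)=C^0$. Lemma 1 gives

$$C\le\min\{F_\tau,C^0+L\}\le W_\tau\le F_\tau.$$

Therefore $C=\min_\tau W_\tau$.

*Step 3: each cell needs boundedly many lists.* We claim that $\pi_{(g,t)}$ vanishes on $\mathcal B_s$, for every $\tau$, unless $d(s,g)\le t<d(s,g)+L$.

If $t<d(s,g)$, the entry price is at most $-M$, while every price in the box is at least $-M$. If $t\ge d(s,g)+L$, the entry price is at most $-t$. Both $b_s$ and $\beta_s-L$ are then at least $-t-1$ at every exit. In neither case does a price drop exceed one, which proves the claim.

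The certificates at $s$ thus depend on $\tau$ only through the numbers $\tau_g-d(s,g)$ clipped to $[-1,L]$. Store the lists for all of these at most $(L+2)^n$ patterns, together with the distances $d(s,g)$. The mixer enumerates the boundedly many candidates $\tau$ from Step 1, selects the corresponding lists and returns $\min_\tau W_\tau$. □

**Proposition 1.** *With agent-specific terminal rewards, two agents can require width $\Omega(\sqrt N)$ in worlds of corridors and doors with waiting cost 1.*

*Proof.* Let $A\in\{0,1\}^{q\times q}$. Create directed corridor paths $R_1,\dots,R_q$ to a goal $g^1$ and $K_1,\dots,K_q$ to a goal $g^2$, each with $4q+1$ steps. The last step of $R_a$ costs $a$, that of $K_b$ costs $b$, and all other steps cost 1.

Whenever $A(a,b)=1$, identify step $2(a+b)$ of $R_a$ with that of $K_b$, including its endpoints, and make it a door. Add waiting loops. Choose terminal rewards large enough that agent $i$ must finish on $g^i$ in an optimal trajectory.

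An agent starting on $R_a$ that leaves it can reach only paths $R_{a'}$ with $a'>a$. All routes without waiting have the same number of steps. Its unique cheapest route to $g^1$ is therefore $R_a$, without waiting. The same holds for $K_b$.

From these two starts, the team's cost equals $8q+a+b$ exactly when $A(a,b)=0$. The $2q$ table entries at the starts thus determine $A$, so $2qB\ge q^2$. Since $N=\Theta(q^2)$, the result follows. □

### A.2 Constructing the Tables

**Algorithm 1: Certificates for one source**

```
Input: a network, sinks z, a source s, its box B_s, and n, L
Queue ← cl(a) for the least a in B_s with each choice of sink values
while Queue is not empty do
    remove a vector a from Queue
    if Φ(a) ≤ nL then
        store the certificate of a
        foreach non-sink node v attached to an element of Z(a) do
            if a + χ_v ∈ B_s then add cl(a + χ_v) to Queue
```
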